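# Optimal Probabilistic Inquiry in First-Order Logic

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper concerns scientists who sometimes settle on a false hypothesis. We determine how high their chance of success can be, given a first-order background theory, and we show that one machine comes arbitrarily close to this bound for every theory.

### 1.1 Universal machines

A scientist knows that reality is a countable model of a theory $T$. She inspects its individuals one at a time, and seeks to stabilize on a true sentence from a given set X. When this can be done infallibly, it can be done by a fixed Turing machine with an oracle for $T$, under a mild assumption on X.

The principal new result of [Osherson *et al.*, 1994], their Corollary (50), says that such a machine also matches certain probabilistic rivals. The rival receives independent, identically distributed samples and succeeds with positive probability. Moreover, she *almost never converges to a falsehood*. This last hypothesis confines the theorem to problems that can be solved infallibly. It leaves out, for example, a simple problem about linear orders on which the best chance of success is $2/3$.

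We remove both the hypothesis on errors and the hypothesis on sampling. Suppose that some method succeeds with probability at least $r$, and converges to a falsehood with probability at most $s$, in every model of $T$. The method need not be computable, and it may rely on dependent samples or on experiments of its own choosing. Our results are as follows.

(1) (a) One oracle machine achieves any prescribed rational probability of success below $r/(r+s)$, however the data are ordered. If $s=0$ it succeeds infallibly. The ratio $r/(r+s)$ cannot be improved.

(b) The optimal probability is characterized by finite syntactic objects, which we call certificates.

(c) If each model of $T$ satisfies only finitely many members of X, the optimal probability is rational. For r.e. X, one machine attains it exactly for all such $T$.

(d) In general the optimum cannot be attained mechanically. For some recursive $T$ and X it is attained, but by no hyperarithmetical method.

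### 1.2 Earlier work

Universal machines for infallible inquiry originate in [Osherson *et al.*, 1991, Osherson *et al.*, 1992]; see also [Martin & Osherson, 1998]. Infallible learning of isomorphism types is characterized in [Bazhenov *et al.*, 2020]. In [Jain *et al.*, 2005] probability is placed on the class of structures, whereas our guarantees hold in each structure separately.

Within recursion theory, [Pitt, 1989] shows that identifying functions with probability greater than $1/(n+1)$ amounts to identifying them by a team of $n$ machines, one of which must succeed. Finer hierarchies for other criteria are surveyed in [Ambainis, 1999]. Success probabilities for problems with several correct outputs are studied in [Brattka *et al.*, 2015]. The nearest relative of our certificates is the nested tell-tale condition by which [Charikar *et al.*, 2025] characterize list identification of countable collections of languages. Topological criteria for statistical tests whose error vanishes appear in [Dembo & Peres, 1994, Genin & Kelly, 2017, Boeken *et al.*, 2026]. We know of no earlier characterization of the optimal probability for elementary classes, nor of a machine that is universal for it.

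### 1.3 Plan of the paper

Section 2 fixes terminology, and Section 3 describes the rivals that our machine must match. Section 4 presents certificates and the principal theorem. Exact optimality is the topic of Section 5. Proofs, including the verification of Example (6), are collected in the appendix.

## 2 Basic concepts

### 2.1 Structures and environments

We work in the framework of [Osherson *et al.*, 1994, Section 6]. The language $\mathcal L$ has identity and finitely many relation symbols and constants. Its variables are $v_0,v_1,\ldots$, and its set of sentences is $\mathcal L_{sen}$. Atomic formulas and their negations are *basic*. An $\exists\forall$ formula has the form $\exists\bar x\forall\bar y\chi$ with $\chi$ quantifier free, where either block may be empty.

Every structure has domain $\mathbf D=\{\mathbf d_i\mid i\in N\}$, and $mod(T)$ is the class of structures that satisfy $T$. Throughout, $T,\mathrm X\subseteq\mathcal L_{sen}$, and we assume that $mod(T)$ and X are nonempty. "Model" means member of $mod(T)$.

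A $\mathbf D$-*sequence* is a map $d$ from $N$ onto $\mathbf D$. The *environment* $[\mathcal S,d]$ for $\mathcal S$ is the sequence whose $i$th term is the set of basic formulas in $v_0,\ldots,v_{i-1}$ satisfied in $\mathcal S$ by $d_0,\ldots,d_{i-1}$. For any sequence $e$, we write $e[k]$ for its first $k$ terms.

The class of probability distributions that are positive on each member of $\mathbf D$ is called $\mathbf P$. Independent sampling from $P\in\mathbf P$ almost surely yields a $\mathbf D$-sequence. It thus induces a measure, the $P$-*measure*, on the environments for a given structure.

### 2.2 Scientists and teams

A *scientist* is a possibly partial map from finite initial segments of environments to sentences. It *converges* on $e$ to $\theta$ if its conjecture on $e[k]$ is $\theta$ for all large $k$. It X-*solves* an environment for $\mathcal S$ if it converges there to a member of X true in $\mathcal S$. The class $mod(T)$ is *absolutely* X-*solvable* if one scientist X-solves every environment for every model.

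A *coin-tossing scientist* may consult $k$ tosses of a fair coin along with $e[k]$. A *team* is a finite, nonempty list of scientists.

(2) DEFINITION: Let $T$, X and $\rho\in[0,1]$ be given.

(a) A team *guarantees* $\rho$ just in case every environment for every model is X-solved by at least the fraction $\rho$ of its members.

(b) A coin-tossing scientist *guarantees* $\rho$ just in case it X-solves each environment for each model with probability at least $\rho$.

(c) A scientist *guarantees $\rho$ on* $\mathbf P$ just in case for every $P\in\mathbf P$ and every model $\mathcal S$, the environments for $\mathcal S$ that it X-solves have $P$-measure at least $\rho$.

## 3 Fallible inquiry

### 3.1 Methods

All that we shall ask of a rival is that its early conjectures depend continuously on the facts. Give $mod(T)$ the topology generated by the sets $\{\mathcal S\mid\mathcal S\models\beta[\bar a]\}$, for basic $\beta$ and tuples $\bar a$ from $\mathbf D$. The symbol ? stands for the absence of a conjecture.

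(3) DEFINITION: A *method* $\Psi$ for $T$ assigns to each model $\mathcal S$ a Borel probability measure $\Psi_{\mathcal S}$ on $(\mathcal L_{sen}\cup\{?\})^\omega$, subject to the following condition. For every finite sequence $\tau$, the $\Psi_{\mathcal S}$-probability of beginning with $\tau$ is a continuous function of $\mathcal S$.

(4) EXAMPLE: Each of the following determines a method.

(a) A scientist, with or without coins, together with any Borel probability measure on $\mathbf D$-sequences.

(b) A randomized experimenter who knows the individuals by name, and before each conjecture asks finitely many basic questions about them, chosen in light of earlier answers.

Indeed, once the random outcomes are fixed, the first $k$ conjectures depend on finitely many basic facts. Continuity follows by dominated convergence.

### 3.2 The value of a problem

A method *succeeds* in $\mathcal S$ when its conjectures converge to a member of X true in $\mathcal S$. It *misleads* when they converge to a sentence false in $\mathcal S$.

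(5) DEFINITION: Let $T$ and X be given.

(a) For $r>0$ and $s\ge0$, an $(r,s)$-*method* is one that, in every model, succeeds with probability at least $r$ and misleads with probability at most $s$.

(b) The *value* of the problem is
$$val(T,\mathrm X)=\sup_\Psi\ \inf_{\mathcal S\in mod(T)}\Psi_{\mathcal S}(\text{success}),$$
where $\Psi$ ranges over all methods for $T$.

The hypothesis of [Osherson *et al.*, 1994, Corollary (50)] is that some scientist and some $P\in\mathbf P$ determine an $(r,0)$-method.

(6) EXAMPLE: Let $\lambda$ say that there is no least point, and $\gamma$ that there is no greatest point. Let $T$ consist of $\lambda\vee\gamma$ and the axioms for linear order, and let $\mathrm X=\{\lambda,\gamma\}$. The task is thus to name a direction in which the order has no end. Then $val(T,\mathrm X)=2/3$.

Guessing blindly secures only $1/2$ in this example. So the data are of use, although they cannot make success certain.

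## 4 A universal machine for fallible inquiry

### 4.1 Certificates

A *weight* is a function $w$ from X to the non-negative rationals, with finite support, whose total $|w|=\sum_\theta w(\theta)$ is at most 1. Weights are ordered pointwise, and $w<w'$ means that $w\le w'$ and $w\ne w'$. We put
$$w(\mathcal S)=\sum\{w(\theta)\mid\theta\in\mathrm X,\ \mathcal S\models\theta\}.$$

(7) DEFINITION: Let $\rho>0$, and let $\Gamma$ be a finite set of pairs $(\varphi,w)$, where $\varphi$ is an $\exists\forall$ sentence and $w$ is a weight.

(a) $w$ is *active* in $\mathcal S$ just in case $\mathcal S\models\varphi$ for some $(\varphi,w)\in\Gamma$.

(b) $\Gamma$ is $\rho$-*sound* just in case for every model $\mathcal S$ and every $w$ active in $\mathcal S$, some $w'\ge w$ is active in $\mathcal S$ and satisfies $w'(\mathcal S)\ge\rho$.

(c) $\Gamma$ is a $\rho$-*certificate* (for $T$ and X) just in case it is $\rho$-sound and some weight is active in each model.

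One may think of $w(\theta)$ as probability already committed to $\theta$. Soundness says that commitments made on good evidence never have to be withdrawn. They can always be supplemented so that $\rho$ is placed on true hypotheses.

Notice that $w(\mathcal S)\ge\rho$ is a truth-functional condition on the support of $w$. So $\Gamma$ is a $\rho$-certificate if and only if a certain first-order sentence holds throughout $mod(T)$. For rational $\rho$ this sentence can be computed from $\Gamma$ and $\rho$.

The next two lemmas connect certificates with inquiry.

(8) LEMMA: From a $\rho$-certificate one can compute programs for a team that guarantees $\rho$.

(9) LEMMA: Suppose that there is an $(r,s)$-method for $T$ and X.

(a) There is a $\rho$-certificate for every positive rational $\rho<r/(r+s)$.

(b) If $s=0$, there is a 1-certificate.

A team becomes a method when we pick a member at random and use a fixed $\mathbf D$-sequence. Conversely, a method that always succeeds with probability at least $r>0$ is an $(r,1-r)$-method. The lemmas therefore give the first equality below. The second follows by applying compactness to the sentence that expresses certification.

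(10) PROPOSITION: For all $T$ and X, with $\sup\emptyset=0$,
$$\begin{aligned}val(T,\mathrm X)&=\sup\{\rho\mid\text{there is a $\rho$-certificate for $T$ and X}\}\\&=\sup\{val(T_0,\mathrm X_0)\mid T_0\subseteq T\text{ and }\mathrm X_0\subseteq\mathrm X\text{ are finite}\}.\end{aligned}$$

### 4.2 Principal theorem

(11) THEOREM: Suppose that X is $\Sigma^0_2$. There are a coin-tossing oracle machine $M$ and a deterministic oracle machine $\widehat M$, each taking a rational parameter $\rho\in(0,1]$, with the following property. Let $T$ be any theory for which there is an $(r,s)$-method, and suppose that $\rho<r/(r+s)$ or $s=0$. Then:

(a) $M^T_\rho$ guarantees $\rho$.

(b) $\widehat M^T_\rho$ guarantees $\rho$ on $\mathbf P$.

(c) If $\rho=1$, then $M^T_\rho$ X-solves every environment for every model, whatever the tosses.

Corollary (50) of [Osherson *et al.*, 1994] results from taking $s=0$ and $\rho=1$, and letting every toss be heads. Clause (b) shows that the improvement can be had within the original paradigm, with a deterministic scientist and an unknown sampling distribution. When X is r.e., the machines can also find the right target for themselves.

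(12) COROLLARY: Suppose that X is r.e., and let rational $\varepsilon\in(0,1)$ be given. There is a coin-tossing oracle machine that, with any oracle $T$, guarantees $(1-\varepsilon)\,val(T,\mathrm X)$. There is also a deterministic one that guarantees this number on $\mathbf P$.

## 5 Attaining the value

### 5.1 Finitely many true hypotheses

Call X *point-finite* over $T$ if each model satisfies only finitely many members of X. No uniform bound is required. The condition holds whenever X is finite, and whenever its members are pairwise incompatible over $T$.

(13) THEOREM:

(a) If X is point-finite over $T$, then $val(T,\mathrm X)$ is rational. If it is positive, there is a $val(T,\mathrm X)$-certificate, so a team of computable scientists guarantees the value.

(b) Suppose that X is r.e. Then one coin-tossing oracle machine guarantees $val(T,\mathrm X)$ for every oracle $T$ over which X is point-finite. One deterministic oracle machine does the same on $\mathbf P$.

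For finite X we thus have a machine whose worst-case chance of success is not exceeded by any method on any theory. For incompatible hypotheses, the possible values are those familiar from [Pitt, 1989].

(14) COROLLARY: Suppose that no model satisfies two members of X. Then $val(T,\mathrm X)$ is 0 or the reciprocal of a positive integer. If there is an $(r,s)$-method with $r>s$, then $mod(T)$ is absolutely X-solvable.

### 5.2 The general case

Call a method *computable in* $Z\subseteq N$ if the probabilities in Definition (3) can be computed to any precision, uniformly, from $Z$ and the basic diagram of $\mathcal S$. It is *hyperarithmetical* if it is computable in a hyperarithmetical set.

(15) PROPOSITION: There is a recursive set X of sentences about linear order with the following properties.

(a) Every real $\alpha\in[0,1]$ equals $val(T,\mathrm X)$ for some $T$. If $\alpha$ is rational and positive, $T$ can be chosen to have an $\alpha$-certificate.

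(b) For some recursive $T$, $val(T,\mathrm X)=1/2$ and a coin-tossing scientist guarantees $1/2$, but no hyperarithmetical method succeeds with probability at least $1/2$ in every model.

It follows that Theorem (11) is sharp in two respects. First, suppose that $r+s\le1$ and that $\alpha=r/(r+s)$ is rational. Take $T$ from (a). Follow an optimal method with probability $r+s$, and otherwise remain silent. This is an $(r,s)$-method, yet nothing above $r/(r+s)$ can be guaranteed. Second, by (b), the strict inequality in Theorem (11) cannot be relaxed to $\le$, nor can $\varepsilon$ be dropped from Corollary (12). This remains so even if the machine is allowed to depend on $T$.

## 6 Concluding remarks

The universality of mechanical inquiry in first-order logic does not depend on infallibility. Noncomputable reasoning, a favorable sampling law and freedom to experiment all leave the supremum of guaranteed success where finite teams of machines already put it. They can help only in attaining that supremum, and only when some model makes infinitely many hypotheses true.

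We have said nothing about efficiency. The machines search for proofs, and we give no bound on the size of the certificates that they find. It would be useful to have such bounds for particular decidable theories.

## 7 Appendix: Proofs

### 7.1 Assembling sound sets

By "compactness" we mean the following consequence of the compactness and Löwenheim-Skolem theorems: a set of formulas that is finitely satisfiable in $mod(T)$ is satisfiable in $mod(T)$.

A *real weight* is any function from X to $[0,1]$ with total at most 1. Definition (7) makes sense for real weights. The present subsection holds with either kind of weight used throughout; real weights are allowed in sound sets only in Section 7.7.

Fix $\rho>0$. Observe that a finite union of $\rho$-sound sets is $\rho$-sound. Call $w$ *secure* in a model $\mathcal S$ if some $\rho$-sound set has a weight $w'\ge w$ that is active in $\mathcal S$. Any weight below a secure one is secure.

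(16) FACT:

(a) If the zero weight is secure in every model, there is a $\rho$-certificate.

(b) Let $\Pi(\bar x)$ be a set of $\exists\forall$ formulas realized in the model $\mathcal S$, where $\bar x$ is finite and possibly empty. Let $w$ be a weight. Suppose that for every model $\mathcal U$ realizing $\Pi$, either

  i. some finite set of members of X true in $\mathcal U$ receives at least $\rho$ from $w$, or

  ii. $w$ is secure in $\mathcal U$.

Then $w$ is secure in $\mathcal S$.

Proof: For (a), choose for each model a sound set with a pair whose sentence is true in that model. By compactness, finitely many of these sentences cover $mod(T)$. Take the union of the corresponding sets.

For (b), associate with each $\mathcal U$ realizing $\Pi$ a sentence $\psi_{\mathcal U}$ true in $\mathcal U$ and a sound set $\Gamma_{\mathcal U}$. In case i, let $\psi_{\mathcal U}$ be the conjunction of the finite set, and let $\Gamma_{\mathcal U}=\emptyset$. Otherwise, choose them so that $(\psi_{\mathcal U},w')\in\Gamma_{\mathcal U}$ for some $w'\ge w$.

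No model realizes $\Pi$ while falsifying every $\psi_{\mathcal U}$. By compactness there are finite $\Pi_0\subseteq\Pi$ and $\mathcal U_1,\ldots,\mathcal U_k$ such that every model realizing $\Pi_0$ satisfies some $\psi_{\mathcal U_i}$. Let $\varphi$ be an $\exists\forall$ equivalent of $\exists\bar x\bigwedge\Pi_0$. In any model $\mathcal V$ of $\varphi$, either $w(\mathcal V)\ge\rho$ or $w$ lies below a weight of some $\Gamma_{\mathcal U_i}$ that is active in $\mathcal V$. Hence $\{(\varphi,w)\}\cup\bigcup_i\Gamma_{\mathcal U_i}$ is sound. Since $\mathcal S\models\varphi$, $w$ is secure in $\mathcal S$. ■

### 7.2 Locked weights

We adapt the locking sequences of [Blum & Blum, 1975] so that they lock probabilities. The passage from locks to universal types follows [Osherson *et al.*, 1994, Section 12.5]. The use of Baire category on the copies of a structure goes back to [Vaught, 1974].

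Fix an $(r,s)$-method $\Psi$. Let $q_{\theta,n}(\mathcal S)$ be the $\Psi_{\mathcal S}$-probability that all conjectures from position $n$ onward are $\theta$. As $n$ grows, it increases to the probability of converging to $\theta$.

The function $q_{\theta,n}$ is upper semicontinuous. Indeed, the probability that some conjecture in positions $n,\ldots,m$ differs from $\theta$ is a countable sum of non-negative continuous functions, and so is lower semicontinuous. And $1-q_{\theta,n}$ is the supremum of these probabilities over $m$. Consequently the sets
$$C(w,n)=\{\mathcal S\in mod(T)\mid q_{\theta,n}(\mathcal S)\ge w(\theta)\text{ for all }\theta\in\mathrm X\}$$
are closed in $mod(T)$. They increase with $n$.

For a tuple $\bar a$ of distinct individuals, let $H(\bar a)$ be the set of bijections $h:N\to\mathbf D$ that begin with $\bar a$. It is a nonempty $G_\delta$ subset of $\mathbf D^\omega$, so the Baire category theorem applies to it. Let $\mathcal S^h$ be the structure for which $\mathbf d_i\mapsto h_i$ is an isomorphism onto $\mathcal S$. The map $h\mapsto\mathcal S^h$ is continuous.

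(17) DEFINITION: A tuple $\bar a$ of distinct individuals *locks* $w$ in the model $\mathcal S$ just in case for some $n$, $\mathcal S^h\in C(w,n)$ for all $h\in H(\bar a)$. If some tuple does so, $w$ is *locked* in $\mathcal S$.

The zero weight is locked in every model. The *universal type* of $\bar a$ in $\mathcal S$ is the set of universal formulas that it satisfies.

(18) FACT: Suppose that $\bar a$ locks $w$ in $\mathcal S$.

(a) $|w|\le w(\mathcal S)+s$.

(b) $w$ is locked in every model that realizes the universal type of $\bar a$ in $\mathcal S$.

(c) If $b$ is rational and $w(\mathcal S)<b<r$, then some $w'\ge w$ with $w'(\mathcal S)=b$ is locked in $\mathcal S$.

Proof: Let $n$ witness the lock. For (a), take any $h\in H(\bar a)$. In $\mathcal S^h$ the method converges to each $\theta$ with probability at least $w(\theta)$. So the false sentences receive at most $s$ from $w$.

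For (b), let $\bar u$ realize the type in the model $\mathcal U$. Its entries are distinct. Take $g\in H(\bar u)$ and $k\ge length(\bar u)$. Let $\chi(\bar x,\bar y)$ be the conjunction of the finitely many basic formulas satisfied by $g[k]$ in $\mathcal U$, where $\bar x$ corresponds to $\bar u$. Then $\forall\bar y\neg\chi$ is not in the type, so $\mathcal S\models\exists\bar y\chi[\bar a]$. As $\chi$ includes all the inequalities, some $h^k\in H(\bar a)$ begins with a tuple satisfying $\chi$. Thus $\mathcal S^{h^k}$ and $\mathcal U^g$ agree on all basic facts about $\mathbf d_0,\ldots,\mathbf d_{k-1}$. So the structures $\mathcal S^{h^k}$ converge to $\mathcal U^g$, and $\mathcal U^g\in C(w,n)$ by closure. Hence $\bar u$ locks $w$ in $\mathcal U$.

For (c), let $h\in H(\bar a)$. Success in $\mathcal S^h$ has probability greater than $b$. So there are $m$ and a weight $u$ with $u(\mathcal S)\ge b$ and $\mathcal S^h\in C(u,m)$. Thus the countably many closed sets $\{h\in H(\bar a)\mid\mathcal S^h\in C(u,m)\}$ with $u(\mathcal S)\ge b$ cover $H(\bar a)$. By Baire's theorem, one of them includes $H(\bar a')$ for some extension $\bar a'$ of $\bar a$. Fix its $u$ and $m$, and let $v=\max(w,u)$ pointwise. For $h\in H(\bar a')$ and all $\theta$ we have $q_{\theta,\max(m,n)}(\mathcal S^h)\ge v(\theta)$. So $|v|\le1$ and $\bar a'$ locks $v$. Since $v(\mathcal S)\ge b$, we may take
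$$w'=w+\frac{b-w(\mathcal S)}{v(\mathcal S)-w(\mathcal S)}\,(v-w),$$
which lies between $w$ and $v$. ■

### 7.3 Proof of Lemma (8)

Let $\Gamma$ be a $\rho$-certificate, and let $n\ge3$ be a common denominator for the values of its weights. A *clue* consists of a pair $(\exists\bar x\forall\bar y\chi,w)\in\Gamma$ and a tuple $\bar v$ of variables as long as $\bar x$. Its weight is $w$. The clue is *refuted* by $e[k]$ if, for some tuple $\bar v'$ of variables, the basic formulas in $e[k]$ make $\chi(\bar v,\bar v')$ false truth-functionally. Fix an effective list of the clues.

On $e[k]$, every member of the team computes the same chain $0=u_0<u_1<\cdots$. Given $u_i$, it looks among the first $k$ clues for the first one that is unrefuted and has weight greater than $u_i$. That weight is $u_{i+1}$. If there is no such clue, the chain ends.

The chain determines a list of at most $n$ sentences. For $i=0,1,\ldots$ in turn, append $n(u_{i+1}(\theta)-u_i(\theta))$ copies of each $\theta$, in a fixed order of sentences. For $1\le j\le n$, member $j$ conjectures the $j$th entry, or a fixed sentence if the list is too short.

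Let $e=[\mathcal S,d]$ for a model $\mathcal S$, and call a clue *true* if $e$ never refutes it. Because $d$ is onto, the weights of true clues are exactly those active in $\mathcal S$. Define $0=u^*_0<\cdots<u^*_\ell$ by letting $u^*_{i+1}$ be the weight of the first true clue with weight greater than $u^*_i$, for as long as there is one. Then $u^*_\ell$ is maximal among the active weights. (If $\ell=0$, use the fact that some weight is active.) By soundness, $u^*_\ell(\mathcal S)\ge\rho$.

Every clue that is not true is eventually refuted. So induction on $i\le\ell$ shows that the computed chain begins with $u^*_0,\ldots,u^*_i$ for all large $k$. Hence the first $n|u^*_\ell|$ entries of the list stabilize. Of these, $n\,u^*_\ell(\mathcal S)\ge\rho n$ are members of X true in $\mathcal S$. ■

### 7.4 Proof of Lemma (9)

For (a), choose rational $c>r+s$ with $\rho c<r$, and then rational $b$ with $\rho c<b<r$. Put $\delta=b-\rho c$. We prove the following by induction on $k$.

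(19) If $w$ is locked in a model $\mathcal S$ and $c-k\delta<|w|\le c$, then $w/c$ is secure in $\mathcal S$.

For $k=0$ the claim is vacuous. Let $k>0$, let $\bar a$ lock $w$ in $\mathcal S$, and let $\Pi$ be its universal type. We check the hypothesis of Fact (16)b for $w/c$. Let the model $\mathcal U$ realize $\Pi$. By (18)b, $w$ is locked in $\mathcal U$.

If $w(\mathcal U)\ge\rho c$, alternative i holds. Otherwise, (18)c provides $w'\ge w$ locked in $\mathcal U$ with $w'(\mathcal U)=b$. By (18)a, $|w'|\le b+s\le c$. Moreover,
$$|w'|\ge|w|+b-w(\mathcal U)>|w|+\delta>c-(k-1)\delta.$$
By the induction hypothesis $w'/c$ is secure in $\mathcal U$. Hence so is $w/c$, and alternative ii holds. This proves (19).

Taking $w=0$ and $k$ large, we see that the zero weight is secure in every model. Fact (16)a now yields a $\rho$-certificate.

For (b), take $\rho=1$ and let $\mathcal S$ be a model. By (18)c, some $\bar a$ locks a nonzero $w$ in $\mathcal S$. Choose $\theta$ with $w(\theta)>0$. Since $s=0$, (18)a,b imply that $\theta$ holds in every model realizing the universal type of $\bar a$. By (16)b, the weight that puts 1 on $\theta$ is secure in $\mathcal S$. So the zero weight is too, and (16)a applies. ■

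### 7.5 Proof of Example (6)

Write a weight as $(w(\lambda),w(\gamma))$. The sentences $\neg\lambda$ and $\neg\gamma$ have $\exists\forall$ form, and the pairs
$$\big(\forall x\,(x=x),\ (\tfrac13,\tfrac13)\big),\qquad\big(\neg\lambda,\ (\tfrac13,\tfrac23)\big),\qquad\big(\neg\gamma,\ (\tfrac23,\tfrac13)\big)$$
constitute a $2/3$-certificate.

Conversely, take any $\rho$-certificate. Some $w$ with $|w|\ge\rho$ is active in the order of the integers. By symmetry, assume that $w(\lambda)\ge\rho/2$. An $\exists\forall$ sentence true in the integers remains true in any final segment containing its witnesses. So $w$ is active in the order of the natural numbers, where $\lambda$ is false. Soundness gives $w'\ge w$ with $w'(\gamma)\ge\rho$. Hence $3\rho/2\le1$, and Proposition (10) completes the proof. ■

### 7.6 Proof of Theorem (11) and Corollary (12)

Under the hypotheses of the theorem, Lemma (9) provides a $\rho$-certificate. We first show how to find one in the limit. Choose recursive $R$ such that $\theta\in\mathrm X$ iff $\exists y\forall z\,R(\theta,y,z)$. A *candidate* consists of:

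- a finite set $\Gamma$ as in Definition (7), except that its weights may be supported on arbitrary sentences;
- a number $y_\theta$ for each $\theta$ in these supports;
- a formal derivation, from finitely many premises, of the sentence that expresses the conditions in (7)b,c for $\Gamma$ and $\rho$.

List the candidates effectively. At stage $k$, select the first among the first $k$ candidates that passes two tests. Each premise must belong to $T$ or be one of the standard axioms of infinity. And $R(\theta,y_\theta,z)$ must hold for each of its $\theta$ and all $z<k$.

By the completeness theorem some candidate passes at every stage. The selection stabilizes on the first such candidate, whose $\Gamma$ is a $\rho$-certificate. The search uses neither data nor tosses. At each stage both machines work with the team that Section 7.3 builds from the current selection, and they conjecture arbitrarily if there is none. Let $n\ge3$ be the size of the final team.

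*The machine $M$.* Read the first $k$ tosses as a binary fraction $\xi_k\in[0,1)$, and follow member $1+\lfloor n\xi_k\rfloor$. This index is nondecreasing and bounded, so it stabilizes for every sequence of tosses. Its limit is uniformly distributed. Lemma (8) now gives (a) and (c).

*The machine $\widehat M$.* We draw a uniform index from the sample itself, by a variant of the device of [von Neumann, 1951]. Divide the sample into consecutive blocks of length $n$. Call a block *marked* if $n-1$ of its entries coincide and the remaining one differs from them. The identities in the environment reveal which blocks are marked. The machine waits for the first marked block, and notes the position $j$ of the exceptional entry. It then runs member $j$ on the environment generated by the sample after that block, which it obtains by renaming variables.

Let $P\in\mathbf P$ and a model $\mathcal S$ be given. Each block is marked with the same positive probability, so almost surely one is. The entries of a block are exchangeable, so $j$ is uniform. Given $j$ and the location of the first marked block, the rest of the sample is again independent with law $P$. Let $p_j$ be the $P$-measure of the environments for $\mathcal S$ that member $j$ X-solves. The probability of success is then $\frac1n\sum_jp_j$. This is at least $\rho$, since each environment is solved by at least $\rho n$ members. So (b) holds.

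For Corollary (12), note that when X is r.e., the pairs $(\rho,\Gamma)$ with $\rho$ rational and $\Gamma$ a $\rho$-certificate can be enumerated uniformly from $T$. Retain those in which $\rho$ has the form $(1-\varepsilon)^i$ for $i\in N$. At each stage, select the earliest pair with the greatest $\rho$ seen so far. If $val(T,\mathrm X)>0$, let $i$ be least with $(1-\varepsilon)^i<val(T,\mathrm X)$. Then $(1-\varepsilon)^i\ge(1-\varepsilon)\,val(T,\mathrm X)$, and by Proposition (10) a $(1-\varepsilon)^i$-certificate appears. Thereafter the selection changes only finitely often. Use it as above. If the value is 0, there is nothing to prove. ■

### 7.7 Proof of Theorem (13)

Part (b) follows from (a) by the search just described, with all rational $\rho$ retained. For (a), suppose that X is point-finite over $T$ and that $\alpha=val(T,\mathrm X)>0$. We first construct an $\alpha$-certificate with real weights, and then make the weights rational.

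#### 7.7.1 A certificate with real weights

Here "secure" refers to $\alpha$-sound sets of real weights. Let $E(\mathcal S)$ be the set of $\exists\forall$ sentences true in $\mathcal S$. Call a real weight $z$ *viable* in a model $\mathcal S$ if the following holds for every finite $Y\subseteq\mathrm X$ and $\delta>0$. Some ordinary $\rho$-certificate with $\rho>\alpha-\delta$ has a weight $w$, active in $\mathcal S$, such that $w(\theta)>z(\theta)-\delta$ for all $\theta\in Y$.

(20) FACT: Let $\mathcal S,\mathcal U$ be models.

(a) The zero weight is viable in $\mathcal S$.

(b) If $E(\mathcal S)\subseteq E(\mathcal U)$, whatever is viable in $\mathcal S$ is viable in $\mathcal U$.

(c) The supremum of a nonempty chain of real weights viable in $\mathcal S$ is viable in $\mathcal S$.

(d) If $z$ is viable in $\mathcal S$, so is some $z'\ge z$ with $z'(\mathcal S)\ge\alpha$.

Proof: Part (a) follows from Proposition (10), and (b) from the definition. For (c), the supremum is approximated on each finite $Y$ by members of the chain. So it has total at most 1 and is viable.

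For (d), let finite sets $Y_k$ increase to X, and choose a witness $w_k$ for $Y_k$ and $\delta=1/k$. By soundness we may enlarge $w_k$ within its certificate so that $w_k(\mathcal S)>\alpha-1/k$. Some subsequence converges pointwise to a real weight $z'$. Then $z'\ge z$, and $z'$ is viable in $\mathcal S$. Since only finitely many members of X are true in $\mathcal S$, $z'(\mathcal S)\ge\alpha$. ■

The induction in (19) relied on a fixed gain $\delta$, which is no longer available. We replace it by open induction in the style of [Raoult, 1988].

(21) FACT: A real weight that is viable in a model is secure in that model.

Proof: Let $B$ be the set of pairs $(E(\mathcal S),z)$ such that $z$ is viable but not secure in the model $\mathcal S$. Both properties depend on $\mathcal S$ only through $E(\mathcal S)$. Order $B$ coordinatewise, and suppose that it is nonempty.

Consider a nonempty chain $\{(E(\mathcal S_i),z_i)\}$ in $B$, and put $z=\sup_iz_i$. Then $z$ is secure in no $\mathcal S_i$. Let $\Delta$ consist of the sentences $\neg\varphi$ such that $(\varphi,z')$ belongs to an $\alpha$-sound set for some $z'\ge z$. A model satisfies $\Delta$ if and only if $z$ is not secure in it. Every finite subset of $\Delta\cup\bigcup_iE(\mathcal S_i)$ holds in some $\mathcal S_i$, so by compactness the whole set holds in a model $\mathcal U$. By (20)b,c, $z$ is viable in $\mathcal U$. Thus $(E(\mathcal U),z)$ is an upper bound for the chain in $B$.

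By Zorn's lemma, $B$ has a maximal member $(E(\mathcal S),z)$. We apply Fact (16)b with $\Pi=E(\mathcal S)$. Let the model $\mathcal U$ satisfy $\Pi$. If $z(\mathcal U)\ge\alpha$, alternative i holds by point-finiteness. Otherwise, (20)b,d give $z'>z$ viable in $\mathcal U$. By maximality $(E(\mathcal U),z')\notin B$. So $z'$ is secure in $\mathcal U$, and alternative ii holds. We conclude that $z$ is secure in $\mathcal S$, a contradiction. ■

Facts (20)a, (21) and (16)a yield an $\alpha$-certificate $\{(\varphi_i,z_i)\mid i<n\}$ with real weights.

#### 7.7.2 Making the weights rational

For each model $\mathcal S$, let $\chi_{\mathcal S}$ be the conjunction of the sentences true in $\mathcal S$ that belong to $\mathrm X\cup\{\varphi_i,\neg\varphi_i\mid i<n\}$. By compactness there are models $\mathcal S_1,\ldots,\mathcal S_\ell$ such that every model satisfies some $\chi_{\mathcal S_m}$. Let $Y$ be the finite set of members of X true in some $\mathcal S_m$.

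Consider the problem of maximizing $t\in[0,1]$ over non-negative functions $w_0,\ldots,w_{n-1}$ on $Y$, subject to:

(22) (a) $|w_i|\le1$ for all $i$;

(b) $w_i\le w_j$ whenever $z_i\le z_j$;

(c) $w_j(\mathcal S_m)\ge t$ whenever $z_j(\mathcal S_m)\ge\alpha$.

This is a finite, bounded linear program with integer coefficients. The restrictions of the $z_i$ to $Y$ satisfy it with $t=\alpha$. So it has a rational optimal solution with $t\ge\alpha$. Extend its $w_i$ by zero outside $Y$.

We claim that $\{(\varphi_i,w_i)\mid i<n\}$ is a $t$-certificate. Every model $\mathcal U$ satisfies some $\varphi_i$. Take any such $i$, and choose $m$ with $\mathcal U\models\chi_{\mathcal S_m}$. Then $\mathcal S_m\models\varphi_i$. So there is $j$ with $\mathcal S_m\models\varphi_j$, $z_i\le z_j$ and $z_j(\mathcal S_m)\ge\alpha$. It follows that $\mathcal U\models\varphi_j$, $w_i\le w_j$ and $w_j(\mathcal U)\ge w_j(\mathcal S_m)\ge t$. This proves the claim.

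By Proposition (10), $t\le\alpha$. Hence $\alpha=t$ is rational and has a certificate. ■

### 7.8 Proof of Corollary (14)

Suppose that $\alpha=val(T,\mathrm X)>0$. Take an $\alpha$-certificate by Theorem (13), and put $n=\lfloor1/\alpha\rfloor$. Replace each weight $w$ by the function that puts $1/n$ on every $\theta$ with $w(\theta)\ge\alpha$, and 0 elsewhere. There are at most $n$ such $\theta$, so the result is a weight. The replacement preserves $\le$. If $w(\mathcal S)\ge\alpha$, the unique member of X true in $\mathcal S$ now receives $1/n$. We thus have a $1/n$-certificate. As $1/n\ge\alpha$, it follows that $\alpha=1/n$.

If there is an $(r,s)$-method with $r>s$, then $\alpha>1/2$ by Lemma (9) and Proposition (10). So $\alpha=1$, and any member of the team from Lemma (8) solves $mod(T)$ absolutely. ■

### 7.9 Proof of Proposition (15)

Let $\theta_i$ say that there are $i+2$ consecutive points, the first without an immediate predecessor and the last without an immediate successor. Put $\mathrm X=\{\theta_i\mid i\in N\}$. For $A\subseteq N$, let $\mathcal S_A$ have order type
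$$(\mathbb Z+\mathbb Z+\cdots)+(\mathbb Q+B_0)+(\mathbb Q+B_1)+\cdots,$$
where $B_i$ has $i+2$ points if $i\in A$ and is empty otherwise. We choose $\mathcal S_A$ uniformly computable from $A$. It has no endpoints, and $\mathcal S_A\models\theta_i$ iff $i\in A$.

(23) FACT: For all $A,A'\subseteq N$, the universal type of any tuple $\bar a$ in $\mathcal S_A$ is realized in $\mathcal S_{A'}$.

Proof: Within the copies of $\mathbb Z$ in $\mathcal S_{A'}$, choose $\bar u$ ordered like $\bar a$, so that corresponding intervals between neighboring entries have the same size, finite or infinite. The outer intervals are infinite in both structures. So every finite extension of $\bar u$ has an order-isomorphic counterpart over $\bar a$. Hence every existential formula true of $\bar u$ is true of $\bar a$. ■

For nonempty closed $F\subseteq2^N$, let $T_F$ consist of the axioms for linear order together with sentences that exclude each finite pattern of truth values for $\theta_0,\ldots,\theta_k$ not exhibited by a member of $F$. The sets $\{i\mid\mathcal S\models\theta_i\}$ for $\mathcal S\in mod(T_F)$ are then exactly the members of $F$.

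#### 7.9.1 Proof of (a)

Choose fractions $m_k/n_k\in[0,1]$ with supremum $\alpha$, all equal to $\alpha$ if it is rational. Divide $N$ into blocks of sizes $n_k$. Let $F$ consist of the sets that have exactly $m_k$ members in the $k$th block, for every $k$. If $m_k>0$, a valid sentence paired with the uniform weight on the $k$th block is an $m_k/n_k$-certificate.

Conversely, take a $\rho$-certificate. By Fact (23), the same weights are active in all $\mathcal S_A$. If $w$ is maximal among them, then $w(\mathcal S_A)\ge\rho$ for every $A\in F$. Let $A$ contain the $m_k$ lightest members of each block. Then $w(\mathcal S_A)\le\alpha|w|\le\alpha$. So $val(T_F,\mathrm X)=\alpha$. ■

#### 7.9.2 Proof of (b)

By a theorem of Kleene, there is a recursive tree $K\subseteq N^{<\omega}$ that has an infinite path but no hyperarithmetical one (see [Rogers, 1967, Ch. 16]). Identify $N$ recursively with $K\times\{0,1\}$. For $i\in\{0,1\}$ and $\sigma\in K$, put
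$$A^i=K\times\{i\},\qquad A^i_\sigma=\big(A^i-\{(\sigma,i)\}\big)\cup\{(\tau,1-i)\mid\tau\in K,\ \tau\supsetneq\sigma\}.$$
Let $F$ consist of all these sets. A given $(\tau,j)$ distinguishes $A^i_\sigma$ from $A^i$ only if $\sigma$ is one of the finitely many initial segments of $\tau$. Hence $F$ is closed, and it is decidable which finite patterns its members exhibit. So $T=T_F$ is recursive.

We regard real weights as functions on $K\times\{0,1\}$, and write $z(A)$ for the sum of $z$ over $A$. Since $A^0$ and $A^1$ are disjoint, a real weight $z$ satisfies $z(A)\ge1/2$ for all $A\in F$ if and only if:

(24) (a) $z(A^0)=z(A^1)=1/2$, and

(b) $z(\sigma,i)\le\sum_{\tau\supsetneq\sigma}z(\tau,1-i)$ for all $\sigma\in K$ and $i\in\{0,1\}$.

Let $f$ be a path through $K$. Put $z(f[k],i)=2^{-k-2}$ for all $k$ and $i$, and let $z$ vanish elsewhere. Then (24) holds. So the coin-tossing scientist who ignores the data and settles on a hypothesis drawn from $z$ guarantees $1/2$. On the other hand, as in Section 7.9.1, any $\rho$-certificate has a weight that gives at least $\rho$ to both $A^0$ and $A^1$. Thus $val(T,\mathrm X)=1/2$.

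Now let $\Psi$ be computable in $Z$ and succeed with probability at least $1/2$ in every model. It is a $(1/2,1/2)$-method. By (23) and (18)b, the same weights are locked in all $\mathcal S_A$ with $A\in F$. Call this set of weights $W$.

The set $W$ is arithmetical in $Z$. To see this, apply Definition (17) to the computable structure $\mathcal S=\mathcal S_{A^0}$. Because $C(w,n)$ is closed, it suffices to quantify over those $h\in H(\bar a)$ with $h_i=\mathbf d_i$ for almost all $i$, which are dense in $H(\bar a)$. For such $h$, the structures $\mathcal S^h$ are uniformly computable. And $q_{\theta,n}(\mathcal S^h)$ is an infimum of countable sums of reals uniformly computable in $Z$. So all the conditions involved are arithmetical in $Z$.

Let $A_0,A_1,\ldots$ be a uniformly recursive list of $F$ in which each member appears infinitely often. By (18)c we can find, recursively in $W$, weights $w_0\le w_1\le\cdots$ in $W$ with $w_k(A_k)\ge\frac12-2^{-k-2}$. Their supremum $z$ is a real weight with $z(A)\ge1/2$ for all $A\in F$. So it satisfies (24).

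Let $G$ be the set of $\sigma\in K$ with $z(\sigma,i)>0$ for some $i$. This set is r.e. in $W$. It is nonempty by (24)a, and each of its members has a proper extension in $G$ by (24)b. Searching repeatedly for such extensions produces an infinite path through $K$ that is arithmetical in $Z$. Therefore $Z$ is not hyperarithmetical. ■
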